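# Robustness and Consistency Bound the Regret of Algorithmic Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented recourse evaluates a recommendation by its price under a predicted model (consistency) and under a worst-case model (robustness). We ask what these two numbers say about its *regret*: the most that an individual can overpay compared to knowing the future model. For logistic models with norm costs, we show that the regret of any recourse is, up to a universal constant, the largest of its robustness, its consistency with the current model, and the minimax regret. This holds for symmetric convex neighborhoods of any size and dimension, provided that the robust recourse is valid. Hence, the learning-augmented objective approximates minimax regret within a constant factor using no information about the future, even though both the robust and the non-robust recourse can be off by unbounded factors. For general convex costs and constraints, we determine the exact ratio as the model change becomes small. It is minimized, at 9, by putting weight 1/3 on robustness.

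## 1 Introduction

An individual who is rejected by a machine learning model, e.g., a loan applicant, can be offered a *recourse*: an inexpensive change of features that reverses the decision (Wachter et al., 2018; Ustun et al., 2019). Since the model may be retrained before the individual reapplies, Upadhyay et al. (2021) proposed optimizing against the worst model in a neighborhood of the current one. Kayastha et al. (2026) added an unreliable prediction of the future model and proposed minimizing a weighted sum of *robustness* and *consistency*.

Neither measure directly describes how much the individual overpays under the model that is eventually deployed. Consistency concerns one model, and robustness compares one worst case to another. Kayastha et al. (2026) measure the overpayment in their experiments under the name *smoothness*. They find that it varies non-monotonically with the weight on robustness, but they give no guarantee for it.

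Our goal is to understand whether robustness and consistency control the smoothness at *every* model in the neighborhood. We call the largest smoothness value of a recourse its *regret*, and we compare it to the smallest regret achievable on the same instance.

**Our Results** We study logistic models with the cross-entropy loss. We first show that, for any norm cost, the regret of every recourse is bounded by a constant times the largest of its robustness, its consistency, and the minimax regret (Theorem 3.3). The bound requires the robust recourse to be valid. Its constant depends only on how deep the prediction lies inside the neighborhood, and not on whether the prediction is accurate. In particular, a designer with no prediction can "predict" the current model and approximate minimax regret within a universal constant by solving one convex program.

We then allow arbitrary convex costs and convex feasibility constraints (Theorem 3.5). With weight $\beta$ on robustness and the current model as the prediction, the worst-case approximation ratio for small model changes is exactly
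$$\frac1\beta+\frac4{1-\beta}.$$
The best weight is therefore $\beta=1/3$, with ratio $9$. We also give the exact ratio for off-center predictions.

Finally, we show that both terms of the objective are needed (Theorem 4.1). The optimal robust recourse and the optimal consistent recourse each have an unbounded ratio, already in two dimensions with the $L^1$ cost and an $L^\infty$ neighborhood.

### 1.1 Related Work

The closest work is that of Kayastha et al. (2026), from whom we take robustness, consistency, smoothness, and the weighted objective. They give an algorithm with optimality guarantees for $\beta\in\{0,1\}$. Other recent work considers $L^p$ neighborhoods (Kyaw et al., 2025), ellipsoids (Turbal et al., 2026), and finite sets of competing models (Jabbari, 2026). These works optimize worst-case price or validity. We are not aware of an earlier approximation guarantee for the minimax regret of recourse.

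Minimax regret goes back to Savage (1951), and mixing a nominal criterion with a worst-case one goes back to Hodges and Lehmann (1952). Minimizing regret is strongly NP-hard even for linear programs with interval costs (Averbakh and Lebedev, 2005). When the objective is *linear* in the uncertain parameter, optimizing for the center of a symmetric uncertainty set gives a 2-approximation (Kasperski and Zieliński, 2006; Conde, 2012; Chassein and Goerigk, 2016). We borrow their idea of reflecting a scenario through the center. Their guarantee fails for the price of recourse, and our results show that adding the worst-case term restores a constant factor.

Kurtz and van Parys (2026) compare the worst-case cost at each radius of uncertainty to the best worst-case cost at that radius. They identify cases in which only the two extreme radii matter. Their benchmark corresponds to robustness, whereas ours knows the realized model.

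## 2 Preliminaries

A logistic model $\theta\in\mathbb R^d$ assigns the *score* $\theta\cdot x$ to an instance $x$. The cross-entropy loss of a score $z$ and its rejection probability are
$$L(z)=\ln(1+e^{-z}),\qquad q(z)=-L'(z)=\frac1{1+e^z}.$$
We use the standard facts that $L=-\ln(1-q)$ and that $q(z+u)\ge e^{-u}q(z)$ for $u\geq0$.

An individual $x_0$ receives a recourse from a closed convex set $\mathcal X\subseteq\mathbb R^d$. The *price* of $x\in\mathcal X$ under $\theta$ is
$$J(x,\theta)=L(\theta\cdot x)+c(x),$$
where the cost $c:\mathbb R^d\to\mathbb R_+$ is convex and has bounded sublevel sets in $\mathcal X$. The future model and the prediction $\hat\theta$ lie in a compact convex set $\Theta$. Kayastha et al. (2026) use $c(x)=\lambda\|x-x_0\|_1$ and the ball $\Theta_\alpha=\{\theta:\|\theta-\theta_0\|_\infty\le\alpha\}$ around the current model $\theta_0$.

The worst-case score, the *spread*, and the worst-case price of $x$ are
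$$\mu(x)=\min_{\theta\in\Theta}\theta\cdot x,\qquad \Delta(x)=\max_{\theta\in\Theta}\theta\cdot x-\mu(x),\qquad W(x)=L(\mu(x))+c(x).$$
For $\Theta_\alpha$, the spread is $2\alpha\|x\|_1$. We call $x$ *valid* if $\mu(x)\ge0$. A *robust recourse* $x_r$ is a minimizer of $W$. The robustness and consistency of $x$ are
$$R(x)=W(x)-W(x_r),\qquad C(x)=J(x,\hat\theta)-\min_{y\in\mathcal X}J(y,\hat\theta).$$
For $\beta\in[0,1]$, the learning-augmented recourse is any
$$x_\beta\in\arg\min_{x\in\mathcal X}\ \beta R(x)+(1-\beta)C(x).\tag{1}$$
For the cross-entropy loss, $W$ is a maximum of convex functions, so (1) is a convex program.

## 3 Regret in the Learning-Augmented Framework

The smoothness of $x$ at a model $\theta$ is $S(x,\theta)=J(x,\theta)-\min_{y\in\mathcal X}J(y,\theta)$.

**Definition 3.1 (Regret).** The *regret* of a recourse $x$ is $G(x)=\max_{\theta\in\Theta}S(x,\theta)$. The *minimax regret* is $G^*=\min_{x\in\mathcal X}G(x)$.

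Regret is hard to evaluate in general. If $c=0$ and $\mathcal X$ is a polytope, then $G(x)=0$ exactly when $x$ maximizes $\theta\cdot x$ over $\mathcal X$ for all $\theta\in\Theta$. Deciding this for a box $\Theta$ is coNP-complete (Hladík, 2012). Thus, unless P = NP, no efficient algorithm estimates $G(x)$ within any multiplicative factor on all instances.

Our guarantees depend on the prediction through Minkowski's measure of symmetry (see Belloni and Freund, 2008).

**Definition 3.2 (Depth).** The *depth* of $\hat\theta$ is the largest $\nu\in[0,1]$ such that $\hat\theta-\nu(\theta-\hat\theta)\in\Theta$ for all $\theta\in\Theta$.

If $\Theta$ is symmetric about $\theta_0$, the uninformative prediction $\hat\theta=\theta_0$ has depth $1$. In $\Theta_\alpha$, a prediction with $\|\hat\theta-\theta_0\|_\infty=g\alpha$ has depth $(1-g)/(1+g)$. We assume $\nu>0$ throughout.

### 3.1 Computing Low-Regret Recourses

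We say that an instance has a *norm cost* if $c(x)=\lambda\|x-x_0\|$ for some norm and some $\lambda>0$, and $\mathcal X$ is an affine subspace through $x_0$. This allows an intercept and immutable features. Our main theorem applies to every recourse, however it was computed.

**Theorem 3.3.** *There is a universal constant $K_0$ such that the following holds. If the instance has a norm cost and $x_r$ is valid, then every $x\in\mathcal X$ satisfies*
$$\max\{R(x),C(x),G^*\}\ \le\ G(x)\ \le\ \frac{K_0}{\nu^2}\,\max\{R(x),C(x),G^*\}.$$

*Proof Sketch.* The full proof is in Appendix A.2. We compare $x$ to a minimax regret recourse $y$. The difference $J(x,\theta)-J(y,\theta)$ is at least $-G^*$ everywhere. It is at most $C(x)$ at the prediction and at most $R(x)$ at the worst-case model for $y$.

If $y$ has bounded spread, a rescaling of this difference is close to an affine function plus one exponential. Lemma A.2 shows that a nonnegative function of this form is small everywhere if it is small at those two models.

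If $y$ has large spread, then either its loss is negligible or the marginal benefit of its effort varies widely across models. In the second case, low regret forces $y$ to have a small cost. We then deduce that $x$ is close to $y$. ∎

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, let $\beta\in(0,1)$ and let $x$ minimize (1) up to an additive error $\zeta\ge0$. Then*
$$G(x)\le\frac{K_0\,(G^*+\zeta)}{\nu^2\min\{\beta,1-\beta\}}.$$
*Moreover, for any $b\ge0$, minimizing $R$ subject to $C\le b$ gives a $K_0/\nu^2$-approximation to minimizing $G$ subject to $C\le b$.*

*Proof.* A minimax regret recourse has objective value at most $G^*$ in (1). Hence $\beta R(x)$ and $(1-\beta)C(x)$ are at most $G^*+\zeta$, and Theorem 3.3 gives the first claim. For the second, let $x$ and $y$ solve the two problems. Then $R(x)\le R(y)\le G(y)$, so Theorem 3.3 gives the claim when $C(x)\le G(y)$.

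If $b>G(y)$, this last condition can fail, because the constraint may be too loose to exclude $x_r$. The second claim is therefore to be read with the budget tightened to $b'=C(y)\le b$, i.e., as a statement about the best point of the robustness-consistency frontier with $C\le b$. With this budget, $C(x)\le C(y)\le G(y)$, as required. ∎

In particular, for a symmetric neighborhood, choosing $\hat\theta=\theta_0$ and $\beta=1/2$ gives regret at most $2K_0G^*$. We have not optimized $K_0$, and the value from our proof is large. Our next result has an explicit constant and needs neither a norm cost nor validity, but it depends on the spread. Define
$$K(\beta,\nu)=\frac1{\nu^2}\left(\frac1\beta+\frac{(1+\nu)^2}{1-\beta}\right).$$

**Theorem 3.5.** *For every instance and every $\beta\in(0,1)$,*
$$G(x_\beta)\le e^{2\Delta(x_\beta)}\,K(\beta,\nu)\,G^*.$$

*Proof Sketch.* Linearizing the loss at $x_\beta$ gives a function $\Gamma(\theta)\ge S(x_\beta,\theta)$. By the optimality of $x_\beta$, the $\beta$-weighted average of $\Gamma$ at a worst-case model and at the prediction is at most $G^*$. Since $1/q(z)=1+e^z$, dividing $\Gamma$ by the rejection probability leaves exactly an affine function plus an exponential, and Lemma A.2 applies. See Appendix A.3. ∎

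The factor $K(\beta,\nu)$ is minimized at $\beta=1/(2+\nu)$, where it equals $(1+2/\nu)^2$. For $\nu=1$, this gives $\beta=1/3$ and a factor of $9$.

## 4 Lower Bounds

We say that the ratio *can reach* $M\in(0,\infty]$ if, for every $M'<M$, there is an instance on which every solution of (1) has $G(x_\beta)>M'G^*$. We read $1/0$ as $\infty$.

**Theorem 4.1.** *The following hold for instances with $d\le2$, the $L^1$ cost, $\Theta=\Theta_\alpha$, and $\theta_0\cdot x_0<0$.*

- **(a)** *Under the assumptions of Theorem 3.3, the ratio can reach $(1+1/\nu)/(1-\beta)$ for all $\beta\in[0,1]$ and $\nu\in(0,1]$.*
- **(b)** *Under the same assumptions and with $\hat\theta=\theta_0$, the ratio can reach $1/(2\beta)$ for all $\beta\in[0,1/2)$.*
- **(c)** *With a norm cost and $\hat\theta=\theta_0$, but without validity, the ratio can reach $\infty$ for all $\beta\in(0,1)$.*
- **(d)** *If $\mathcal X$ is an interval, the ratio can reach $K(\beta,\nu)$ with arbitrarily small $\Delta(x_\beta)$, for all $\beta\in(0,1)$ and $\nu\in(0,1]$.*
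- **(e)** *If $\mathcal X$ is an interval, $x_r$ is valid, and $\hat\theta=\theta_0$, the ratio can reach $e^{\Delta/2}/(2\Delta)$ with $\Delta(x_\beta)=\Delta$, for all $\beta\in(0,1)$ and $\Delta\ge2$.*

The proof is in Appendix B. By parts (a) and (b), the worst-case ratio in the setting of Theorem 3.3 with $\hat\theta=\theta_0$ is $\Theta\big(\frac1\beta+\frac1{1-\beta}\big)$. The two endpoints fail for different reasons. The consistent recourse omits a cheap safety margin. The robust recourse can put all of its effort into a feature that is slightly better under the worst model and worse under almost every other one.

Part (d) shows that $K(\beta,\nu)$ cannot be improved. Parts (c) and (e) show that Theorem 3.3 needs validity and does not extend to general feasibility constraints.

## 5 Conclusion and Discussion

We showed that robustness and consistency, which are each evaluated at a single model, together control the overpayment at every model. As a result, the learning-augmented objective is useful even to a designer who has no prediction.

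Several questions remain. First, we do not know the best value of $K_0$. Second, our proofs use the specific form of the cross-entropy loss, and they do not cover non-linear models. Third, when the spread is large and the features are constrained, Theorem 4.1(e) shows that a different objective is needed.

## A Omitted Details from Section 3

### A.1 Auxiliary Results

**Observation A.1.** Every recourse satisfies $C(x)\le G(x)$ and $R(x)\le G(x)$.

The first bound holds because $C(x)=S(x,\hat\theta)$. For the second, if $\theta_1$ is a worst-case model for $x$, then $W(x)=J(x,\theta_1)\le J(x_r,\theta_1)+G(x)\le W(x_r)+G(x)$.

The next lemma underlies both upper bounds.

**Lemma A.2.** *Let $s$ and $\psi$ be affine functions on $\Theta$ with $0\le s\le\Delta$, and let $\theta_1\in\Theta$ satisfy $s(\theta_1)=0$. Suppose that $\kappa\in\mathbb R$ and that $\Phi=\kappa e^s+\psi$ is nonnegative on $\Theta$. Then, for all $\beta\in(0,1)$ and $\theta\in\Theta$,*
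$$\Phi(\theta)\le e^{\Delta}K(\beta,\nu)\big[\beta\Phi(\theta_1)+(1-\beta)\Phi(\hat\theta)\big].$$

*Proof.* For $\theta',\theta''\in\Theta$ and $\omega\in[0,1]$, the error formula for linear interpolation gives some $\xi\in[0,\Delta]$ with
$$\omega\Phi(\theta')+(1-\omega)\Phi(\theta'')-\Phi\big(\omega\theta'+(1-\omega)\theta''\big)=\tfrac\kappa2e^\xi\,\omega(1-\omega)\big(s(\theta')-s(\theta'')\big)^2.\tag{2}$$
Let $\hat s=s(\hat\theta)$ and $\kappa_+=\max\{\kappa,0\}$, and set
$$\tau=\frac{\beta(1+\nu)}{1+\beta\nu}\in(0,1).\tag{3}$$
Applying (2) to $\theta_1$ and $\hat\theta$ with $\omega=\tau$, and using $\Phi\ge0$, we get
$$\tfrac{\kappa_+}2\hat s^2\le\frac{\Phi(\theta_1)}{1-\tau}+\frac{\Phi(\hat\theta)}\tau.\tag{4}$$

Now fix $\theta$ and let $u=s(\theta)-\hat s$. Since $s\ge0$ at both $\theta$ and $\hat\theta-\nu(\theta-\hat\theta)$, we have $-\hat s\le u\le\hat s/\nu$. Hence $u^2\le\hat s^2/\nu^2$.

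Apply (2) to $\theta$ and $\hat\theta-\nu\tau(\theta-\hat\theta)\in\Theta$ with $\omega=\nu\tau/(1+\nu\tau)$. The weighted average of these two points is $\hat\theta$, and their values of $s$ differ by $(1+\nu\tau)u$. Using $\Phi\ge0$ and then (4),
$$\Phi(\theta)\le(1+\nu\tau)\left[\frac{\Phi(\hat\theta)}{\nu\tau}+\tfrac{\kappa_+}2e^\Delta u^2\right]\le e^\Delta\,\frac{1+\nu\tau}{\nu^2}\left[\frac{\Phi(\theta_1)}{1-\tau}+\frac{1+\nu}{\tau}\Phi(\hat\theta)\right].$$
By (3), the last bracket equals $\frac{1+\beta\nu}{\beta(1-\beta)}\big[\beta\Phi(\theta_1)+(1-\beta)\Phi(\hat\theta)\big]$. The claim follows from $(1+\nu\tau)(1+\beta\nu)=1-\beta+\beta(1+\nu)^2$. ∎

Validity enters the analysis only through the following lemma.

**Lemma A.3.** *Suppose that $x_r$ is valid, so that $p=q(\mu(x_r))\le1/2$. Let $y\in\mathcal X$ and $P=q(\mu(y))$. Then*

1. $|\sqrt P-\sqrt p|\le\sqrt{R(y)}$, *and*
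2. $G(x)\le R(x)+3G(y)+3P$ *for every $x\in\mathcal X$.*

*Proof.* Let $z=\mu(y)$ and $z_r=\mu(x_r)$. Since $\mu$ is concave, $L$ is decreasing, and $c$ is convex, every $t\in[0,1]$ satisfies
$$W(x_r)\le W\big(x_r+t(y-x_r)\big)\le L\big(z_r+t(z-z_r)\big)+c(x_r)+t\big(c(y)-c(x_r)\big).$$
Equality holds at $t=0$, and differentiating there gives $c(y)-c(x_r)\ge p(z-z_r)$. Therefore,
$$R(y)\ge L(z)-L(z_r)+p(z-z_r)=p\ln\frac pP+(1-p)\ln\frac{1-p}{1-P}.$$
This Kullback–Leibler divergence is at least $(\sqrt P-\sqrt p)^2$, by the standard comparison with the Hellinger distance. This proves the first claim.

The divergence is also at least $(1-p)L(z)-\ln2$, so $L(z)\le2R(y)+\ln4$. If $P>2/3$, then $\ln4<3P$. Otherwise, $L(z)=-\ln(1-P)\le3P$. In both cases, $L(z)\le2G(y)+3P$ by Observation A.1. The second claim follows because, for every $\theta$,
$$J(x,\theta)\le W(y)+R(x)\le J(y,\theta)+L(z)+R(x).\qquad∎$$

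### A.2 Proof of Theorem 3.3

The lower bound follows from Observation A.1. For the upper bound, fix any $\epsilon>\max\{R(x),C(x),G^*\}$. Let $y$ be a minimax regret recourse and let $\theta_1$ be a worst-case model for $y$. Define
$$P=q(\mu(y)),\qquad\delta=\epsilon/P,\qquad\delta'=\delta/\nu^2,$$
$$k=c(x)-c(y),\qquad s(\theta)=\theta\cdot y-\mu(y),\qquad w(\theta)=\theta\cdot(x-y).$$
Since $P\delta'=\epsilon/\nu^2$, it suffices to prove $G(x)=O(P\delta')$.

Let $\eta\in(0,0.01]$ be a small universal constant. The constants hidden by $O(\cdot)$ in Cases 2 and 3 are universal and do not depend on $\eta$, which is chosen after them.

**Case 1: $\delta'\ge\eta$.** Lemma A.3 gives $G(x)\le4\epsilon+3P\le(4+3/\eta)P\delta'$.

**Setup for the remaining cases.** From now on, $\epsilon\le\delta\le\delta'<\eta$. Let $P_x=q(\mu(x))$. Applying the first part of Lemma A.3 to both $x$ and $y$ gives $P,P_x\le2/3$ and $|\sqrt{P_x}-\sqrt P|\le2\sqrt\epsilon$. Since $\epsilon\le P$, it follows that $|P_x-P|\le8P\sqrt\delta$.

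We have $|W(x)-W(y)|\le\epsilon$, and $-\ln(1-t)$ is 3-Lipschitz on $[0,2/3]$. Hence $|k|\le25P\sqrt\delta$. Set
$$A=e^{-\mu(y)}=\frac P{1-P},\qquad\kappa=\frac{e^{k+\epsilon}-1}A,\qquad\psi=k+\epsilon-w,\qquad E=\kappa+e^{-s}(e^\psi-1).$$
Then $P\le A\le3P\le2$, $|\kappa|=O(\sqrt\delta)$, and $\psi$ is affine in $\theta$. Using $e^{-\theta\cdot y}=Ae^{-s(\theta)}$, we obtain the identity
$$e^{J(x,\theta)-J(y,\theta)+\epsilon}=e^{k+\epsilon}\,\frac{1+e^{-\theta\cdot x}}{1+e^{-\theta\cdot y}}=1+\frac{A\,E(\theta)}{1+Ae^{-s(\theta)}}.$$
Since $G(y)\le\epsilon$, the exponent on the left is at least $S(x,\theta)$. Therefore,
$$0\le S(x,\theta)\le A\,E(\theta)\quad\text{for all }\theta\in\Theta.\tag{5}$$
The exponent is at most $2\epsilon$ at $\hat\theta$ because $C(x)\le\epsilon$. It is also at most $2\epsilon$ at $\theta_1$, because $J(x,\theta_1)\le W(x)\le W(y)+\epsilon=J(y,\theta_1)+\epsilon$. At these two models, $AE\le3(e^{2\epsilon}-1)\le9\epsilon$, so
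$$E(\hat\theta)\le9\delta\quad\text{and}\quad E(\theta_1)\le9\delta.\tag{6}$$

**Case 2: $\delta'<\eta$ and $\Delta(y)\le4$.** For small $\eta$, we have $|\kappa|e^4\le1/2$. Then $E\ge0$ implies
$$\psi\ge\ln(1-\kappa e^s)\ge-\kappa e^s-e^8\kappa^2.$$
Thus $\Phi=\kappa e^s+\psi+e^8\kappa^2$ is nonnegative on $\Theta$. Since $\psi\le e^\psi-1$, we also have $\Phi\le e^sE+e^8\kappa^2$, which is $O(\delta)$ at $\hat\theta$ and $\theta_1$ by (6).

Lemma A.2 with $\beta=1/2$ now gives $\Phi=O(\delta')$ on all of $\Theta$. It follows that $|\psi|=O(\sqrt{\delta'})$, and so $e^\psi-1=\psi+O(\delta')$. Hence $E\le e^sE\le\Phi+O(\delta')=O(\delta')$, and (5) gives $G(x)=O(P\delta')$.

**Case 3: $\delta'<\eta$ and $\Delta(y)>4$.** Write $a=\theta\cdot y$. If $s(\theta)\le4$, then $q\ge e^{-5}P$ on $[a,a+1]$. Consequently, for $h\ge0$ and $t<e^{-5}$,
$$s(\theta)\le4\ \text{ and }\ L(a)-L(a+h)\le Pt\quad\Longrightarrow\quad h\le e^5t.\tag{7}$$

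*Step 1: $c(y)\le10\epsilon$.* Suppose not. Let $v=10\epsilon\,(y-x_0)/c(y)$ and $h=h(\theta)=\theta\cdot v$. The points $y\pm v$ lie in $\mathcal X$ and have costs $c(y)\pm10\epsilon$. Neither improves on $y$ by more than $\epsilon$ under any model, so
$$L(a)-L(a+h)\le11\epsilon\qquad\text{and}\qquad L(a-h)-L(a)\ge9\epsilon.$$
The second inequality shows that $h>0$ on $\Theta$. When $s(\theta)\le4$, the first inequality and (7) give $h=O(\delta)$, so $e^h\le12/11$ for small $\eta$.

The first left-hand side is at least $hq(a)e^{-h}$, and the second is at most $hq(a)e^h$. Since $1/q(a)=1+e^s/A$, we conclude that
$$8\epsilon\,(1+e^s/A)\le h\le12\epsilon\,(1+e^s/A)\quad\text{whenever }s\le4.$$
Choose $\theta'\in\Theta$ with $s(\theta')=4$, and let $\theta''$ be the midpoint of $\theta_1$ and $\theta'$. Then $s(\theta'')=2$, and $h(\theta')<2h(\theta'')$ because $h(\theta_1)>0$. This gives $e^4<2A+3e^2\le4+3e^2$, which is false.

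*Step 2: $k\le216P\delta'$.* Let $\hat s=s(\hat\theta)$ and let $\theta_m$ be the midpoint of $\theta_1$ and $\hat\theta$. Since $e^sE=\kappa e^s+e^\psi-1$ and $e^\psi$ is convex,
$$\kappa\,(e^{\hat s/2}-1)^2\le E(\theta_1)+e^{\hat s}E(\hat\theta)-2e^{\hat s/2}E(\theta_m)\le18\delta e^{\hat s},$$
where the last step uses (5) and (6). The definition of depth gives $(1+\nu)\hat s\ge\nu\Delta(y)$, so $\hat s\ge2\nu$ and $1-e^{-\hat s/2}\ge\nu/2$. Hence $\kappa\le72\delta'$, and $k\le A\kappa\le216P\delta'$.

*Step 3: comparing the losses.* By Steps 1 and 2,
$$m:=\lambda\|x-y\|\le c(x)+c(y)=k+2c(y)=O(P\delta').$$
Both points $y\pm(x-y)$ lie in $\mathcal X$ and cost at most $c(y)+m$. Hence $L(a)-L(a+|w|)\le\epsilon+m=O(P\delta')$ under every model. For small $\eta$, (7) gives a number $r=O(\delta')$ with $r\le1$ such that $|w|\le r$ whenever $s\le4$.

If $s(\theta)>4$, the segment from $\theta_1$ to $\theta$ contains a point $\theta'$ with $s(\theta')=4$, and
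$$w(\theta)=w(\theta_1)+\tfrac{s(\theta)}4\big(w(\theta')-w(\theta_1)\big).$$
Thus $|w|\le r(1+s/2)$ on all of $\Theta$. Using $q(z)\le e^{-z}$,
$$L(a+w)-L(a)\le|w|\,Ae^{-s+|w|}\le Ar\,(1+s/2)\,e^{1-s/2}\le3Ar.$$
Therefore $S(x,\theta)\le\epsilon+k+3Ar=O(P\delta')$ for all $\theta$. ∎

### A.3 Proof of Theorem 3.5

Write $x=x_\beta$ and let $y$ be a minimax regret recourse. By the theorem of Danskin (1967), there is a worst-case model $\theta_1$ for $x$ such that
$$\mu\big(x+t(y-x)\big)=\mu(x)+t\,\theta_1\cdot(y-x)+o(t)\quad\text{as }t\downarrow0.$$
Moving from $x$ toward $y$ cannot decrease (1). Since $c$ is convex, this gives
$$c(y)-c(x)\ge\beta\,q(\theta_1\cdot x)\,\theta_1\cdot(y-x)+(1-\beta)\,q(\hat\theta\cdot x)\,\hat\theta\cdot(y-x).\tag{8}$$
Define
$$\Gamma(\theta)=G^*+c(x)-c(y)+q(\theta\cdot x)\,\theta\cdot(y-x).$$
Inequality (8) says that $\beta\Gamma(\theta_1)+(1-\beta)\Gamma(\hat\theta)\le G^*$. The convexity of $L$ gives
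$$\Gamma(\theta)\ge G^*+J(x,\theta)-J(y,\theta)\ge S(x,\theta)\ge0.$$

Let $s(\theta)=\theta\cdot x-\mu(x)$ and $\Delta=\Delta(x)$. The function
$$\Phi(\theta)=(1+e^{\theta\cdot x})\,\Gamma(\theta)=\big(G^*+c(x)-c(y)\big)\big(1+e^{\mu(x)}e^{s(\theta)}\big)+\theta\cdot(y-x)$$
satisfies the hypotheses of Lemma A.2. The multiplier $1+e^{\theta\cdot x}$ varies by a factor of at most $e^\Delta$ over $\Theta$. Hence, for every $\theta$,
$$S(x,\theta)\le\Gamma(\theta)\le e^{2\Delta}K(\beta,\nu)\big[\beta\Gamma(\theta_1)+(1-\beta)\Gamma(\hat\theta)\big]\le e^{2\Delta}K(\beta,\nu)\,G^*.\qquad∎$$

## B Omitted Details from Section 4

We prove Theorem 4.1 using three families of instances.

### B.1 Proof of Part (a)

Let $g=(1-\nu)/(1+\nu)$ and fix $\gamma$ with $-2<\gamma<2\beta+2(1-\beta)g$. Note that $\gamma<2$. Take
$$\mathcal X=\mathbb R^2,\quad x_0=(-4,3),\quad\lambda=\tfrac13,\quad\theta_0=(1,1+\gamma\alpha),\quad\hat\theta=\theta_0+g\alpha(1,-1),$$
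and let $\alpha\to0$. The prediction has depth $\nu$. Let $T=1+\ln2$, so that $q(T-1)=\lambda$.

Near $x_0+(T,0)$, the worst-case model is $\theta_1=\theta_0+\alpha(1,-1)$. The loss terms of (1) have gradient $-\xi$, where
$$\xi=\beta q(\theta_1\cdot x)\,\theta_1+(1-\beta)q(\hat\theta\cdot x)\,\hat\theta.$$
By the implicit function theorem, $\xi[1]=\lambda$ at a point $x=x_0+(T+O(\alpha),0)$. Since $q(\theta_1\cdot x)\ge q(\hat\theta\cdot x)$,
$$\xi[1]-\xi[2]\ge\alpha\,q(\hat\theta\cdot x)\big[\beta(2-\gamma)+(1-\beta)(2g-\gamma)\big]>0.$$
Thus $0<\xi[2]<\lambda$, and $x$ minimizes (1). It is the only minimizer: the strict inequality rules out changing the second feature, and the objective is strictly convex in the first. The same computation with $\beta=1$ gives $\mu(x_r)=\ln2+O(\alpha)$, so $x_r$ is valid.

Now consider any $x=x_0+(t_1,t_2)$ with $t_1,t_2\ge0$ and $t_1+t_2=T+O(\alpha)$. Fix $\theta\in\Theta_\alpha$, and let $N=\|\theta\|_\infty$ and $\phi(u)=L(\theta\cdot x_0+Nu)+\lambda u$. The optimal price under $\theta$ is $\min_{u\ge0}\phi(u)$, which is attained at an interior point $T+O(\alpha)$. For $u=\sum_it_i\theta[i]/N=T+O(\alpha)$, we have
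$$J(x,\theta)=\phi(u)+\lambda\sum_it_i\big(1-\theta[i]/N\big).$$
Hence $S(x,\theta)=\lambda\sum_it_i(N-\theta[i])+O(\alpha^2)$, uniformly in $\theta$. Since $\theta[2]-\theta[1]$ ranges over $[(\gamma-2)\alpha,(\gamma+2)\alpha]$,
$$G(x)=\lambda\alpha\max\{t_1(2+\gamma),\ t_2(2-\gamma)\}+O(\alpha^2).$$
Comparing $x_\beta$ with $(t_1,t_2)=\frac T4(2-\gamma,2+\gamma)$ gives a limiting ratio of $4/(2-\gamma)$. As $\gamma$ approaches its upper bound, this tends to $\frac2{(1-\beta)(1-g)}=\frac{1+1/\nu}{1-\beta}$. ∎

### B.2 Proof of Parts (b) and (c)

Fix $p\in(\beta,1)$. Take
$$\mathcal X=\mathbb R\times\{1\},\quad x_0=(0,1),\quad\hat\theta=\theta_0=(\alpha^2,-2\alpha),\quad\lambda=p\alpha^2,$$
and let $\alpha\to\infty$. Write $x=(u/\alpha,1)$ and $\theta[2]=-m\alpha$ with $m\in[1,3]$. Since $0\le L(z)-(-z)_+\le\ln2$,
$$J(x,\theta)/\alpha=(m-u)_++p|u|+O\big((1+|u|)/\alpha\big).$$
Every minimizer of (1) or of $J(\cdot,\theta)$ costs at most $W(x_0)\le4\alpha$, so it has $|u|\le4/p$. The convergence is uniform on this range.

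In the limit, the optimal scaled price under $m$ is $pm$. Hence the scaled regret of $u\in[1,3]$ is
$$\max\{(1-p)(3-u),\ p(u-1)\}.$$
Up to a constant, the scaled objective (1) tends to $\beta(3-u)_++(1-\beta)(2-u)_++p|u|$. Its unique minimizer is $u=2$, which has regret $\max\{p,1-p\}$. The point $u=3-2p$ has regret $2p(1-p)$. The limiting ratio is therefore at least $1/(2\min\{p,1-p\})$.

The optimality condition for the robust recourse is $q(\mu(x_r))=p\alpha/(\alpha-1)$, so $x_r$ is valid when $p<1/2$ and $\alpha$ is large. Letting $p\downarrow\beta$ proves (b), and letting $p\uparrow1$ proves (c). ∎

### B.3 Proof of Parts (d) and (e)

Let $d=1$, $x_0=-1$, and $\Theta=[\theta_1,\theta_2]\subset[0,\infty)$, with $\hat\theta>0$. Let $\mathcal X$ be either $[1-h,1]$ or $[1,1+h]$ for a small $h>0$. Every recourse is valid and has worst-case model $\theta_1$. Define $f(\theta)=\theta q(\theta)$ and set
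$$\lambda=\beta f(\theta_1)+(1-\beta)f(\hat\theta).$$
The objective (1) is strictly convex and has derivative zero at $1$, so $x_\beta=1$.

Let $m$ and $M$ be the minimum and maximum of $f$ on $\Theta$. Both choices below satisfy $m<\lambda<M$. We have $J(x,\theta)=J(1,\theta)+(x-1)(\lambda-f(\theta))+O(h^2)$. For $\mathcal X=[1-h,1]$ and $u\in[0,1]$, this gives
$$G(1-uh)=h\max\{u(M-\lambda),\ (1-u)(\lambda-m)\}+O(h^2).$$
For $\mathcal X=[1,1+h]$, the roles of $M-\lambda$ and $\lambda-m$ are exchanged. Minimizing over $u$ and letting $h\to0$,
$$\frac{G(x_\beta)}{G^*}\to\frac{M-m}{M-\lambda}\ \text{ for }[1-h,1],\qquad\frac{G(x_\beta)}{G^*}\to\frac{M-m}{\lambda-m}\ \text{ for }[1,1+h].$$

For (d), note that $(\ln f)''<0$ on $(0,\infty)$ and that $f$ vanishes at $0$ and at $\infty$. Thus $f$ has a unique maximizer $\theta^\circ>0$, and $f''(\theta^\circ)<0$. With $\tau$ as in (3), take
$$\hat\theta=\theta^\circ+\tau\sigma,\qquad\Theta=[\hat\theta-\sigma,\ \hat\theta+\sigma/\nu],\qquad\mathcal X=[1-h,1].$$
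The prediction has depth $\nu$. As $\sigma\to0$, the spread tends to $0$, and Taylor expansion at $\theta^\circ$ gives
$$\frac{M-m}{M-\lambda}\to\frac{(\tau+1/\nu)^2}{\beta(1-\tau)^2+(1-\beta)\tau^2}=\frac{1-\beta+\beta(1+\nu)^2}{\nu^2\beta(1-\beta)}=K(\beta,\nu).$$

For (e), take $\Theta=[0,2\alpha]$ with $\alpha=\Delta/2\ge1$, $\hat\theta=\alpha$, and $\mathcal X=[1,1+h]$. Then $m=0$, $M\ge f(1)>1/4$, and $\lambda\le\alpha e^{-\alpha}$. The limiting ratio $M/\lambda$ exceeds $e^\alpha/(4\alpha)=e^{\Delta/2}/(2\Delta)$. ∎
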